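# A Short Proof of the Bias and Variance Expansions for Recursive Kernel Regression under Missing Data, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slama, Slaoui, Le Du and Perret stated expansions of the bias and variance of a multivariate recursive kernel regression estimator with missing responses. Their calculation concerns the linearization of the estimator. We prove these expansions for the linearization, under their assumptions, from two integrals and one elementary recursion. For the estimator itself, the published statement needs further hypotheses. We prove it when the variance scale decreases polynomially, the kernel is non-negative, the stepsizes after the first are at most one, and either the response is square integrable or the kernel has compact support. Counterexamples show that none of these four conditions can be deleted. If the denominator is trimmed, the first condition suffices. The same recursion gives asymptotic normality when the variance scale tends to zero and the ratio of the squared bias scale to it has a finite limit.

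**Keywords** kernel regression, stochastic approximation, missing responses, Chung's lemma, moments of a ratio.

**AMS 2010 subject classifications** 62G08, 62G20, 62L20.

## 1. Introduction

A recursive kernel estimator can be updated without revisiting past observations. Mokkadem, Pelletier and Slaoui [9] studied density estimators of this kind built by stochastic approximation, and Slaoui [11] treated the associated univariate regression estimator. Slama, Slaoui, Le Du and Perret [10] allowed several covariates and missing responses. Their main result [10, Theorem 1] gives the bias and variance of a quotient $p_n=m_n/f_n$.

The proof in [10] combines five expansions: the mean and variance of $f_n$, those of $m_n$, and their covariance. It relies on a lemma about weighted sums from [9]. The outcome is the mean and variance of a linear statistic $A_n$, which are then attributed to $p_n-p(x)$ without an estimate of the remainder. That last step is not valid in general. Under the assumptions of [10], $p_n$ need not even be integrable (Section 4).

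We give a shorter calculation for $A_n$ and supply the missing step. Since $A_n$ obeys a one-step recursion, so do its mean and variance. Their asymptotics follow from the first two moments of a single observation, and none of the five expansions is needed. Thus Lemma 1 and Proposition 1 below replace the whole proof in [10], including its imported results, over the same range of parameters. One application of Bernstein's inequality then carries the formulas over to $p_n$, under the additional conditions in Theorem 1(c).

The tools are classical. Lemma 1 is a variant of Chung's lemma [4, 7], and is the recursive form of [9, Lemma 2]. Centering the response at $p(x)$ is a standard device, which [10] uses for its central limit theorem. Trimming and leaving out one observation are also standard.

The closest treatments of the random denominator are those of Collomb [5], Doukhan and Lang [6], and Amiri, Crambes and Thiam [1]. As in [6], we bound a weighted average by its largest term. The $L^2$ bounds in [6] use moments of the response of order greater than two. Exact constants are obtained in [1] for a related recursive family, through Collomb's decomposition, with a kernel bounded away from zero on its compact support. Our argument needs no higher-order expansion of the quotient.

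### Presentation of the method

The observations $O_k=(X_k,T_k,\delta_k)\in\mathbb R^d\times\mathbb R\times\{0,1\}$ are independent. Each $(X_k,T_k)$ is distributed as a pair $(X,T)$ with density $g$. The recorded response is $Y_k=\delta_kT_k$, and
$$\mathbb P[\delta_k=1\mid X_k,T_k]=\psi_k\in(0,1],\qquad \psi_k\to\psi>0.$$
The propensity scores $\psi_k$ are non-random, which is how they are used in the formulas and proofs of [10]; see also Remark 1. Put
$$f(y)=\int g(y,t)\,dt,\qquad m(y)=\int t\,g(y,t)\,dt,\qquad g_q(y)=\int|t|^qg(y,t)\,dt.$$
Fix $x$ with $f(x)>0$. The target is $p(x)=m(x)/f(x)=\mathbb E[T\mid X=x]$.

Given a kernel $\mathbf K$, bandwidths $h_n>0$ and stepsizes $\beta_n>0$, let $W_n=h_n^{-d}\mathbf K((x-X_n)/h_n)$. Starting from $m_0=f_0=0$, define
$$m_n=(1-\beta_n)m_{n-1}+\beta_n\psi_n^{-1}Y_nW_n,\qquad f_n=(1-\beta_n)f_{n-1}+\beta_nW_n. \tag{1}$$
The estimator is $p_n=m_n/f_n$, with $p_n=0$ if $f_n=0$. Its linearized error is
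$$A_n=\frac{m_n-p(x)f_n}{f(x)},\qquad\text{so that}\qquad p_n-p(x)=A_n\frac{f(x)}{f_n}\quad\text{if }f_n\ne0. \tag{2}$$
By (1),
$$A_n=(1-\beta_n)A_{n-1}+\beta_nZ_n,\qquad Z_n=\frac{W_n\,(\psi_n^{-1}Y_n-p(x))}{f(x)}. \tag{3}$$
With $w_{nk}=\beta_k\prod_{j=k+1}^n(1-\beta_j)$, we also have $f_n=\sum_{k\le n}w_{nk}W_k$ and $A_n=\sum_{k\le n}w_{nk}Z_k$.

## 2. Notations and assumptions

We write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, and $C$ for constants independent of $n$ and $k$. Set
$$v_n=\beta_nh_n^{-d},\qquad R(\mathbf K)=\int\mathbf K^2(z)\,dz,\qquad \mu_j(\mathbf K)=\int z_j^2\mathbf K(z)\,dz,$$
$$B=\frac1{2f(x)}\sum_{j=1}^d\mu_j(\mathbf K)\Big(m^{(2)}_{jj}(x)-p(x)f^{(2)}_{jj}(x)\Big),\qquad S=\frac{R(\mathbf K)}{f(x)}\Big(\psi^{-1}\mathbb E[T^2\mid X=x]-p^2(x)\Big),$$
where $f^{(2)}_{ij}$ and $m^{(2)}_{ij}$ are second partial derivatives.

**Definition 1** ([8]). A positive sequence $(s_n)$ belongs to $\mathcal{GS}(\gamma)$ if $s_{n-1}/s_n=1-(\gamma+o(1))/n$.

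Indices add under products and scale under powers. Taking logarithms and summing shows that $s_n=n^{\gamma+o(1)}$.

**Assumptions:**

$(A_1)$ $\mathbf K$ is bounded and continuous, $\int(1+|z|^2)|\mathbf K(z)|\,dz<\infty$, $\int\mathbf K=1$, and $\int_{\mathbb R}z_j\mathbf K(z)\,dz_j=0$ for each $j$.

$(A_2)$ $(\beta_n)\in\mathcal{GS}(-\beta)$ and $(h_n)\in\mathcal{GS}(-a)$, with $\beta\in(\frac12,1]$ and $a\in(0,1)$. The limit $\xi=\lim(n\beta_n)^{-1}$ is finite, and
$$\rho\,\xi<1,\qquad\text{where }\rho=\min\{2a,(\beta-ad)/2\}.$$

$(A_3)$ The functions $f,m,g_2,g_3$ are bounded, and $g_2$ is continuous at $x$. The functions $f$ and $m$ are twice differentiable, and their second partial derivatives are bounded and continuous at $x$.

These are the hypotheses of [10, Theorem 1], less some that we do not use. The conditions $f(x)>0$, $\psi>0$ and $\xi<\infty$ are implicit there. The next assumption is not in [10], and we use it only in Theorem 1(c).

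$(A_4)$ (i) $\mathbf K\ge0$. (ii) $\beta_n\le1$ for $n\ge2$. (iii) $\mathbb E[T^2]<\infty$, or $\mathbf K$ has compact support.

**Lemma 1.** *Assume $(A_2)$. Let $q\in\{1,2,3\}$, $\ell\in\mathbb R$ and $(s_n)\in\mathcal{GS}(-\sigma)$ with $\sigma\xi<1$. If a real sequence satisfies*
$$u_n=(1-\beta_n)^qu_{n-1}+\beta_ns_n^q(\ell+o(1)),$$
*then $u_n/s_n^q\to\ell/\kappa$, where $\kappa=q(1-\sigma\xi)$.*

*Proof.* Since $1/n=(\xi+o(1))\beta_n$ and $\beta_n\to0$, we have $((1-\beta_n)s_{n-1}/s_n)^q=1-(\kappa+o(1))\beta_n$. Hence $e_n=u_n/s_n^q-\ell/\kappa$ satisfies
$$e_n=\big(1-(\kappa+o(1))\beta_n\big)e_{n-1}+o(\beta_n).$$
For any $\eta>0$ and all large $n$, this gives $|e_n|-\eta\le(1-\kappa\beta_n/2)(|e_{n-1}|-\eta)$. As $\xi<\infty$, the series $\sum\beta_n$ diverges, so $\limsup|e_n|\le\eta$. □

## 3. Main results

The constants in the expansions come from Proposition 1. Proposition 2 serves only to control the denominator.

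### 3.1. Bias and variance of $A_n$

**Proposition 1.** *Assume $(A_1)$–$(A_3)$, and let $(s_n)\in\mathcal{GS}(-\rho)$.*

1. *If $h_n^2/s_n\to\theta<\infty$, then $\mathbb E[A_n]/s_n\to\theta B/(1-\rho\xi)$.*
2. *If $v_n/s_n^2\to\theta<\infty$, then $\operatorname{Var}[A_n]/s_n^2\to\theta S/(2-2\rho\xi)$.*

*Proof.* The function $r=m-p(x)f$ vanishes at $x$. A change of variables gives
$$\mathbb E[Z_n]=\frac1{f(x)}\int\mathbf K(z)\,r(x-h_nz)\,dz=h_n^2(B+o(1)), \tag{4}$$
$$h_n^d\,\mathbb E[Z_n^2]=\frac1{f^2(x)}\int\mathbf K^2(z)\big[\psi_n^{-1}g_2-2p(x)m+p^2(x)f\big](x-h_nz)\,dz\longrightarrow S. \tag{5}$$
Both limits follow by dominated convergence. For (4), Taylor's formula shows that $h^{-2}[r(x-hz)+hz\cdot\nabla r(x)]$ is bounded in absolute value by $C|z|^2$ and tends to $\frac12\sum_{i,j}z_iz_jr^{(2)}_{ij}(x)$. The linear terms and the terms with $i\ne j$ integrate to zero by $(A_1)$.

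In (3), $Z_n$ is independent of $A_{n-1}$. Therefore
$$\mathbb E[A_n]=(1-\beta_n)\mathbb E[A_{n-1}]+\beta_nh_n^2(B+o(1)),$$
$$\operatorname{Var}[A_n]=(1-\beta_n)^2\operatorname{Var}[A_{n-1}]+\beta_nv_n(S+o(1)).$$
Apply Lemma 1 with $q=1$ and with $q=2$. □

### 3.2. Concentration of $f_n$

We use Bernstein's inequality [3, Chapter 2]: if $\Sigma$ is a finite sum of independent centered variables, each bounded in absolute value by $b$, then for $t>0$,
$$\mathbb P[|\Sigma|\ge t]\le2\exp\Big(-\frac{t^2}{2\operatorname{Var}[\Sigma]+2bt/3}\Big).$$

**Proposition 2.** *Assume $(A_1)$–$(A_3)$ and $ad<\beta$. Let $\varepsilon=\rho/3>0$ and $D_n=\{|f_n-f(x)|>n^{-\varepsilon}\}$. There is $c_0>0$ such that, for all large $n$ and all $k\le n$,*
$$\mathbb P[D_n\mid O_k]\le2\exp(-c_0n^\varepsilon)\quad\text{almost surely.}$$

*Proof.* As in (4) and (5),
$$\mathbb E[W_n]=f(x)+O(h_n^2),\qquad \beta_n\mathbb E[W_n^2]=O(v_n). \tag{6}$$
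Both $h_n^2$ and $\sqrt{v_n}$ are $o(n^{-2\varepsilon})$. So (1) and Lemma 1, with $s_n=n^{-2\varepsilon}$ and $\ell=0$, give $\mathbb E[f_n]-f(x)=o(n^{-2\varepsilon})$ and $\operatorname{Var}[f_n]=o(n^{-4\varepsilon})$.

Since $2\varepsilon\xi<1$, we have $|1-\beta_j|\le e^{-2\varepsilon/j}$ for all but finitely many $j$. Hence
$$|w_{nk}W_k|\le Cv_k(k/n)^{2\varepsilon}\le Cn^{-2\varepsilon}\qquad(k\le n).$$
For large $n$, the event $D_n$ therefore implies
$$\Big|\sum_{j\le n,\ j\ne k}w_{nj}(W_j-\mathbb E[W_j])\Big|\ge n^{-\varepsilon}/2.$$
This event is independent of $O_k$. Apply Bernstein's inequality with $t=n^{-\varepsilon}/2$ and $b=Cn^{-2\varepsilon}$. □

### 3.3. Bias and variance of $p_n$

**Theorem 1.** *Assume $(A_1)$–$(A_3)$, and let $\widehat p_n$ be any one of the following:*

*(a) the linearization $p(x)+A_n$;*

*(b) the trimmed estimator $p_n\mathbb 1_{\{f_n>\tau\}}$ with fixed $\tau\in(0,f(x))$, provided that $ad<\beta$;*

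*(c) the estimator $p_n$, provided that $ad<\beta$ and $(A_4)$ holds.*

1. *If $a\le\frac\beta{d+4}$, then*
$$\mathbb E[\widehat p_n]-p(x)=\frac{B}{1-2a\xi}\,h_n^2+o(h_n^2). \tag{7}$$
*If $a>\frac\beta{d+4}$, then*
$$\mathbb E[\widehat p_n]-p(x)=o\Big(\sqrt{\beta_nh_n^{-d}}\Big). \tag{8}$$

2. *If $a<\frac\beta{d+4}$, then*
$$\operatorname{Var}[\widehat p_n]=o(h_n^4). \tag{9}$$
*If $a\ge\frac\beta{d+4}$, then*
$$\operatorname{Var}[\widehat p_n]=\frac{S}{2-(\beta-ad)\xi}\,\frac{\beta_n}{h_n^d}+o\Big(\frac{\beta_n}{h_n^d}\Big). \tag{10}$$

Since $\psi_n/\psi\to1$, these are formulas (15)–(18) of [10].

*Proof.* Take $s_n=h_n^2$ for (7) and (9), and $s_n=\sqrt{v_n}$ for (8) and (10). In each stated range, $(s_n)\in\mathcal{GS}(-\rho)$. Case (a) is then Proposition 1, with $\theta=1$ for (7) and (10), and $\theta=0$ for (8) and (9). In particular, $\|A_n\|_2\le n^{-\rho+o(1)}$.

In cases (b) and (c), put $\Delta_n=\widehat p_n-p(x)-A_n$. Adding $\Delta_n$ changes a mean or a standard deviation by at most $\|\Delta_n\|_2$, so it suffices to prove $\|\Delta_n\|_2=o(s_n)$.

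Outside $D_n$, for large $n$, we have $\widehat p_n=m_n/f_n$, and (2) gives $|\Delta_n|\le Cn^{-\varepsilon}|A_n|$.

On $D_n$ a crude bound is enough. The $w_{nk}$ are bounded, so $|A_n|\le C\sum_{k\le n}|Z_k|$.

- In case (b), $|\widehat p_n|\le|p(x)|+f(x)|A_n|/\tau$. Put $U_k=1+|Z_k|$.
- In case (c), all $w_{nk}W_k$ are non-negative. Thus $p_n$ is zero or a convex combination of those $Y_k/\psi_k$ with $W_k\ne0$. Put $U_k=1+|Z_k|+|T_k|\mathbb 1_{\{W_k\ne0\}}$. The last term has second moment at most $\mathbb E[T^2]$, and at most $Ch_k^d\sup g_2$ if $\mathbf K$ has compact support.

In both cases $|\Delta_n|\le C\sum_{k\le n}U_k$, and $U_k$ is a function of $O_k$. Also $\|U_k\|_2\le Ck$, by (5) and $ad<1$. Proposition 2 gives $\mathbb E[U_k^2\mathbb 1_{D_n}]\le2e^{-c_0n^\varepsilon}\mathbb E[U_k^2]$. Consequently
$$\|\Delta_n\|_2\le Cn^{-\varepsilon}\|A_n\|_2+Cn^2e^{-c_0n^\varepsilon/2}\le n^{-\rho-\varepsilon+o(1)}=o(s_n).\qquad\square$$

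**Remark 1.** Suppose instead that $\psi_k=\mathbb P[\delta_k=1\mid X_k,T_k]=\pi(T_k)$, with $\inf\pi>0$. Then $\psi_n^{-1}g_2$ in (5) becomes $y\mapsto\int t^2\pi(t)^{-1}g(y,t)\,dt$. If this function is continuous at $x$, the same proof gives Theorem 1, with $\mathbb E[T^2/\pi(T)\mid X=x]$ in place of $\psi^{-1}\mathbb E[T^2\mid X=x]$ in $S$.

### 3.4. Asymptotic normality of $p_n$

The case $q=3$ of Lemma 1 gives the limit law, without $(A_4)$.

**Theorem 2.** *Assume $(A_1)$–$(A_3)$, $\beta_nh_n^{-d}\to0$ and $\beta_n^{-1}h_n^{d+4}\to c\in[0,\infty)$. Then*
$$\sqrt{\beta_n^{-1}h_n^d\psi_n}\,\big(p_n-p(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(\frac{\sqrt{c\psi}\,B}{1-\rho\xi},\ \frac{\psi S}{2-(\beta-ad)\xi}\Big).$$

If $c>0$, then $\rho=2a$. This is therefore [10, Theorem 2] with two corrections: the condition $\beta_nh_n^{-d}\to0$ (see Example 1), and the factor $\sqrt\psi$ in the mean.

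*Proof.* The hypotheses force $a\ge\beta/(d+4)$, so $s_n=\sqrt{v_n}$ belongs to $\mathcal{GS}(-\rho)$. By Proposition 1, the mean of $A_n/s_n$ tends to $\sqrt c\,B/(1-\rho\xi)$ and its variance tends to $S/(2-2\rho\xi)$. Here $S>0$, because the law of $T$ given $X=x$ has a density.

Let $L_n=\sum_{k\le n}|w_{nk}|^3\,\mathbb E|Z_k-\mathbb E[Z_k]|^3$. Since $f$ and $g_3$ are bounded, $\mathbb E|Z_n|^3=O(h_n^{-2d})$. Thus, for large $n$,
$$L_n=(1-\beta_n)^3L_{n-1}+\beta_nO(s_n^4).$$
As $s_n\to0$, Lemma 1 gives $L_n=o(s_n^3)=o(\operatorname{Var}[A_n]^{3/2})$. This is Lyapunov's condition [2, Theorem 27.3], under which the standardized sum $(A_n-\mathbb E[A_n])/\sqrt{\operatorname{Var}[A_n]}$ converges in law to $\mathcal N(0,1)$.

Finally, (6) and Lemma 1 with the constant sequence $1$ show that $f_n\to f(x)$ in $L^2$. The result follows from (2) and Slutsky's lemma. □

## 4. Counterexamples

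We show that none of the four additional conditions in Theorem 1(c) can be deleted. Each model below satisfies all the assumptions of [10] and violates exactly one of these conditions.

Take $x=0$, $\psi_n=1$ and $T=\lambda(X)G$, where $G$ is standard normal and independent of $X$. Write $\varphi$ for the standard normal density and $V_k=w_{nk}W_k$. Given the covariates, and when $f_n\ne0$, the estimator $p_n$ is centered normal with variance
$$\sum_{k\le n}\lambda^2(X_k)\,(V_k/f_n)^2. \tag{11}$$
In the first two examples, $f=\varphi$ and $\lambda=1$.

**Example 1 (the condition $ad<\beta$).** Let $\mathbf K=\varphi$, $\beta_n=n^{-\beta}$ and $h_n=n^{-a}/\log(n+1)$, with $\beta/d\le a<1$. The numbers $V_k/f_n$ are positive and sum to one, so $\operatorname{Var}[p_n]\le1$ by (11). But $v_n\to\infty$, so (10) fails for $p_n$. The conclusion of Theorem 2 fails too, since $p_n/\sqrt{v_n}\to0$ in $L^2$.

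**Example 2 (conditions $(A_4)$(i) and (ii)).** Let $d=1$ and $h_n=n^{-1/5}$. Take either
$$\mathbf K(z)=\tfrac12(3-z^2)\varphi(z),\ \ \beta_n=\frac1n,\qquad\text{or}\qquad\mathbf K=\varphi,\ \ \beta_n=\frac5{2n}.$$
Fix $n\ge2$. In the second model $w_{n1}<0$. In both models $V_1=F(X_1)$ for a smooth function $F$ with $F<0$ and $F'>0$ on $[3,\infty)$, and $F(y)\to0$ as $y\to\infty$.

For $k\ge2$ we have $w_{nk}>0$, and $\mathbf K$ takes arbitrarily small positive values. Hence $H=\sum_{k=2}^nV_k$, which is independent of $X_1$, lies in $(0,-F(3))$ with positive probability. For each such value of $H$, the function $F+H$ has a simple zero at which $F\ne0$. Therefore
$$\int\Big|\frac{F(y)}{F(y)+H}\Big|\,\varphi(y)\,dy=\infty.$$
Keeping only the first term of (11), we get $\mathbb E|p_n|=\infty$ for every $n\ge2$.

**Example 3 (condition $(A_4)$(iii)).** Let $d=1$, $\mathbf K=\varphi$, $\beta_n=1/n$ and $h_n=n^{-1/5}$, so that $w_{nk}=1/n$. Let $f(y)$ be proportional to $(2+y^2)^{-1/2}\log^{-2}(2+y^2)$, and let $\lambda=f^{-1/3}$. Then $g$ is smooth, $m=0$, and $g_q=\mathbb E|G|^q\,f^{1-q/3}$ is bounded for $0\le q\le3$.

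On the event $|X_1|=\min_{k\le n}|X_k|$ we have $W_k\le n^{1/5}W_1$ for all $k\le n$, so $V_1/f_n\ge n^{-6/5}$. By (11), for every $n$,
$$\mathbb E[p_n^2]\ge n^{-12/5}\int f^{1/3}(y)\,\mathbb P[|X|\ge|y|]^{\,n-1}\,dy=\infty.$$
The integral diverges because, for large $|y|$, its integrand is of order $|y|^{-1/3}$ times a power of $\log|y|$.

## 5. Conclusion

The bias, the variance and Lyapunov's condition for the linearized estimator are the cases $q=1,2,3$ of a single scalar recursion. When $ad<\beta$, one concentration bound transfers the bias and variance formulas to the trimmed estimator and, under $(A_4)$, to $p_n$ itself. In particular, they hold for $p_n$ with the Gaussian kernel and the stepsize $1/n$ used in the application of [10], provided that $(A_2)$ and $(A_3)$ hold, $a<1/d$ and $\mathbb E[T^2]<\infty$.

## References

1. A. Amiri, C. Crambes, and B. Thiam, *Recursive estimation of nonparametric regression with functional covariate*, Comput. Statist. Data Anal., vol. 69, pp. 154–172, 2014. arXiv:1211.2780.
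2. P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.
3. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
4. K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., vol. 25, pp. 463–483, 1954.
5. G. Collomb, *Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé*, C. R. Acad. Sci. Paris, vol. 285, pp. 289–292, 1977.
6. P. Doukhan and G. Lang, *Evaluation for moments of a ratio with application to regression estimation*, Bernoulli, vol. 15, no. 4, pp. 1259–1286, 2009. arXiv:0805.0228.
7. V. Fabian, *Stochastic approximation of minima with improved asymptotic speed*, Ann. Math. Statist., vol. 38, pp. 191–200, 1967.
8. J. Galambos and E. Seneta, *Regularly varying sequences*, Proc. Amer. Math. Soc., vol. 41, pp. 110–116, 1973.
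9. A. Mokkadem, M. Pelletier, and Y. Slaoui, *The stochastic approximation method for the estimation of a multivariate probability density*, J. Statist. Plann. Inference, vol. 139, no. 7, pp. 2459–2478, 2009. arXiv:0807.2960.
10. S. Slama, Y. Slaoui, G. Le Du, and C. Perret, *Non-parametric multivariate kernel regression estimation to describe cognitive processes and mental representations*, Stat. Optim. Inf. Comput., vol. 10, pp. 1021–1043, 2022.
11. Y. Slaoui, *Optimal bandwidth selection for semi-recursive kernel regression estimators*, Stat. Interface, vol. 9, no. 3, pp. 375–388, 2016. arXiv:1607.00963.
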